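# Stability Implies Compressibility: Near-Tight Lossy CMI Bounds for Stable Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that every learning algorithm whose parameters are stable in Euclidean norm admits a dimension-free lossy compression. No convexity is assumed. If replacing one of $n$ training examples moves the output by at most $1/\sqrt n$, then a compressed model with conditional mutual information (CMI) $\tilde O(\varepsilon^{-4})$ reproduces every $1$-Lipschitz loss within root-mean-square error $\varepsilon$. For smooth losses, $\tilde O(\varepsilon^{-2})$ suffices. Both exponents are optimal. We then determine, up to logarithmic factors, the worst-case value of the chained lossy CMI bound for $\beta$-stable algorithms with $L$-Lipschitz, $H$-smooth losses:
$$L\beta+\min\{H\beta^2\sqrt n,\ L\beta n^{1/4}\}.$$
Thus CMI recovers the stability rate for smooth losses when $\beta=O(n^{-1/2})$. Without smoothness it can lose a factor $n^{1/4}$, even for one-pass SGD. This addresses the problem of integrating stability into the CMI framework, raised by Steinke and Zakynthinou [2020]. We also determine, up to logarithmic factors, how many non-adaptive noisy loss queries can expose the training set of a stable model.

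## 1 Introduction

Two theories explain generalization through properties of the learning algorithm. Stability asks that a single example have little effect on the output [2, 3], and it is the standard tool for gradient methods [4, 5]. Information-theoretic bounds ask that the output reveal little about the whole sample [6, 7]. Their conditional form, CMI, accounts for VC classes, sample compression and differential privacy [8].

Stability has resisted this unification. Steinke and Zakynthinou [8, Section 6.2.3] derived a CMI bound from uniform stability, observed that it is not tight, and left the problem open. Later work found real obstacles. Information bounds can fail for gradient descent, even after Gaussian perturbation of its output [9], and accurate learners can be forced to have large information [10, 11, 12]. Existing positive results work one example at a time [13] or include the stability parameter as a prefactor [14]. They do not show that a stable model carries little information about the whole sample.

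Lossy compression [15] offers another route: one measures the information in a second model that incurs nearly the same losses. Sefidgaran, Nadjahi and Zaidi [1] showed that stochastic projection and quantization overcome the counter-examples of [10, 11], and they extended the argument to generalized linear losses. Their proofs use that the loss depends on the model through an inner product. They ask what can be done in more general settings.

In this paper, we show that stability of the algorithm can replace linear structure in the loss. Our contributions are as follows.

- We construct, for every stable algorithm, one compressed model that preserves all Lipschitz losses (Theorem 1). Its information does not depend on the dimension, and it depends on $n$ only through $\beta\sqrt n$.
- We deduce a chained CMI bound for every algorithm that is stable on average (Theorem 3).
- We prove lower bounds that match up to logarithmic factors and hold for every compressor (Theorems 4 and 5). In particular, $\beta\approx n^{-1/4}$ is the threshold for this bound to vanish on all $\beta$-stable algorithms.
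- We show that $m$ noisy loss values of a stable model leak $\tilde O(m^{1/2})$ nats for smooth losses and $\tilde O(m^{2/3})$ nats in general (Theorem 6), even when its parameters reveal the entire training set.

## 2 Notation and Background

Let $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$ with $n\ge2$. An algorithm with independent seed $\omega$ returns $W=\mathcal A(S,\omega)\in\mathbb R^D$. We write $\mathrm{gen}(\mu,\mathcal A)$ for the expected difference between its population and empirical risks.

For $L>0$ and $H\in[0,\infty]$, let $\mathcal C(L,H)$ be the set of $L$-Lipschitz functions on $\mathbb R^D$ with $H$-Lipschitz gradient. When $H=\infty$, differentiability is not required. We assume $\ell(z,\cdot)\in\mathcal C(L,H)$ for every $z$. Information is in nats, $c$ and $C$ are positive universal constants, $\xi$ is an independent standard Gaussian vector, and
$$\lambda_n\triangleq\lceil\log_2n\rceil^{3/2}.$$

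**Definition 1 (Argument stability [16, 17]).** The algorithm is *uniformly $\beta$-stable* if $\|\mathcal A(S,\omega)-\mathcal A(S',\omega)\|\le\beta$ whenever $S$ and $S'$ differ in one example. It is *$\beta$-stable on average* if
$$\frac1n\sum_{i=1}^n\mathbb E\|\mathcal A(S,\omega)-\mathcal A(S^{(i)},\omega)\|^2\le\beta^2,$$
where $S^{(i)}$ is $S$ with $Z_i$ resampled.

The first condition implies the second, and both give $|\mathrm{gen}(\mu,\mathcal A)|\le L\beta$.

### 2.1 Conditional Mutual Information Framework

Let $\tilde S=(Z_{i,j})_{i\in[n],\,j\in\{0,1\}}$ be a super-sample of $2n$ independent draws from $\mu$. A uniform vector $J\in\{0,1\}^n$ selects the training set $\tilde S_J=(Z_{i,J_i})_i$. For fixed $(\tilde S,\omega)$, the output $W=\mathcal A(\tilde S_J,\omega)$ is a function of $J$.

**Definition 2 (Lossy CMI).** For fixed $(\tilde S,\omega)$, let $R(\varepsilon)$ be the infimum of $I(J;\hat W)$ over all random models $\hat W$ with
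$$\frac1{2n}\sum_{i,j}\mathbb E\big(\ell(Z_{i,j},W)-\ell(Z_{i,j},\hat W)\big)^2\le\varepsilon^2.$$
The *chained lossy CMI bound* is
$$\mathsf B\triangleq\int_0^\infty\sqrt{R(\varepsilon)/n}\;d\varepsilon .$$

**Proposition 1.** Every algorithm satisfies $|\mathrm{gen}(\mu,\mathcal A)|\le24\,\mathbb E\,\mathsf B$.

This is a known type of bound [18, 19, 20], and the rate-distortion integral is due to Liu [21]. Appendix D gives a short proof.

Our distortion is measured example by example. The criterion in [1, Theorem 1] constrains only the signed difference of two expected generalization errors. A constant model meets that criterion with distortion exactly $\mathrm{gen}(\mu,\mathcal A)$, so it cannot by itself distinguish compressible algorithms from others. The generalized linear analysis of [1] also uses per-example errors. Unlike [1], we let the compressor see the super-sample.

## 3 New CMI-based bounds via stability and lossy compression

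We state the main theorem for any function of independent variables. It is proved in Appendix C.

**Theorem 1 (Stability implies compressibility).** Let $X_1,\dots,X_n$ be independent and let $W=F(X)\in\mathbb R^D$. Suppose that changing one argument of $F$ moves its value by at most $\beta>0$. For $\varepsilon>0$, put
$$\rho\triangleq\frac{L\beta\sqrt n+\min\{H,\,L^2/\varepsilon\}\,n\beta^2}{\varepsilon}.$$
Assume either that the $X_i$ are bits or that $\rho\le\sqrt n/40$. Then there is a kernel $P_{\hat W|W}$ such that $\hat W$ has the same law as $W$,
$$I(X;\hat W)\le C\rho^2\log^3(2+\rho),\qquad\text{and}\qquad\sup_{\phi\in\mathcal C(L,H)}\mathbb E\big(\phi(W)-\phi(\hat W)\big)^2\le\varepsilon^2 .$$

Consider a uniformly stable algorithm with $\beta=n^{-1/2}$, and take $L=1$ and $\varepsilon\le1$. With $X=J$, the theorem gives
$$R(\varepsilon)=\tilde O(\varepsilon^{-4})\ \text{ in general},\qquad R(\varepsilon)=\tilde O(\varepsilon^{-2})\ \text{ if }H=O(1).$$
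With $X=S$, it gives the same bounds on the *unconditional* mutual information, for distortion on fresh test points. These hold for $\varepsilon\ge Cn^{-1/4}$ and $\varepsilon\gtrsim n^{-1/2}$ respectively, although $I(S;W)$ may be infinite.

The compressed model does not depend on the particular loss. It also stays in the range of the algorithm, whereas the projected model of [1] has a norm that grows with $D$. Boundedness of $W$ alone would not suffice. If $W$ is uniform on $D$ orthonormal vectors, testing against functions with random signs on these vectors forces $\Omega(\log D)$ nats at small constant distortion.

The proof has two main ingredients.

**Noise in loss space.** Call $\Phi\colon\mathbb R^D\to\mathbb R^m$ *$(L,H)$-regular* if its Jacobian satisfies
$$\|\nabla\Phi(w)\|_F\le L,\qquad\|\nabla\Phi(w)-\nabla\Phi(w')\|_F\le H\|w-w'\|,$$
with $H<\infty$. An example is $\Phi=(\sqrt{p_k}\,\phi_k)_k$, where $\phi_k\in\mathcal C(L,H)$ and $p$ is a probability vector. We observe $\Phi(W)+\sigma\xi$ and draw $\hat W$ from the posterior. For linear $\Phi$, this is the Gaussian decomposition of Eldan [22] and of El Alaoui and Montanari [23].

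**Recursive linearization.** We split the sample in half and condition on each half in turn. Each conditioning halves the fluctuation of $W$, measured in squared norm. We linearize $\Phi$ around the new conditional mean, pay for the change in the linear term, and recurse on the Taylor remainder. Every level of this recursion has the same cost bound. The result is the following inequality, proved in Appendix B.

**Theorem 2.** Let $J$ be uniform on $\{0,1\}^n$, let $W=F(J)\in\mathbb R^D$, and put $s^2=\sum_i\mathbb E\|F(J)-F(J^{\oplus i})\|^2$, where $J^{\oplus i}$ has bit $i$ flipped. Every $(L,H)$-regular map $\Phi$ satisfies
$$\int_0^\infty I\big(J;\Phi(W)+\sigma\xi\big)\,d\sigma\le2\big(Ls+\lambda_nHs^2\big).$$

The integrand is non-increasing, so it is at most the right-hand side divided by $\sigma$. The usual variance argument gives order $1/\sigma^2$. This difference is what makes compression possible: the squared reconstruction error is at most $4\sigma^2$ times the information, and it now tends to zero with $\sigma$.

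Subadditivity of information over the sample was used in [24, 25, 13]. Recursive splitting also underlies the tail bounds for stable algorithms in [26, 27]. The new step is to apply subadditivity to successive Taylor remainders.

## 4 Application to integrating stability into the CMI framework

Define
$$\varepsilon^\star\triangleq L\beta+\min\{H\beta^2\sqrt n,\ L\beta n^{1/4}\}.$$
This section shows that the worst-case value of $\mathbb E\,\mathsf B$ lies between $c\,\varepsilon^\star$ and $16\lambda_n\varepsilon^\star$. The upper bound is proved in Appendix D and the lower bounds in Appendix E.

**Theorem 3.** If $\mathcal A$ is $\beta$-stable on average, then
$$\mathbb E\,\mathsf B\le16\Big(L\beta+\min\big\{\lambda_nH\beta^2\sqrt n,\ \sqrt{\lambda_n}\,L\beta n^{1/4}\big\}\Big).$$

The bound is $\tilde O(L\beta)$ when $H\beta\sqrt n=O(L)$. It is $O(L\beta)$ when $\lambda_nH\beta\sqrt n=O(L)$, which includes the fast rate $\beta=O(1/n)$ for fixed $L$ and $H$.

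For example, one pass of SGD with step $\eta\le2/H$ on a smooth convex loss is uniformly $2\eta L$-stable [4]. The theorem then recovers the stability rate, up to logarithms, for the usual choice $\eta\asymp n^{-1/2}$. On a smooth *non-convex* loss, the distance between neighboring runs of full-batch gradient descent obeys $\delta_{t+1}\le(1+\eta H)\delta_t+2\eta L/n$. After $T$ steps we may take $\beta=2Le^{H\eta T}/(Hn)$, and the same conclusion holds while $H\eta T\le\frac12\log n$.

### 4.1 A counter-example for one-pass SGD

**Definition 3.** For fixed $(\tilde S,\omega)$, the losses are *$\Delta$-revealing* if every random vector $\hat\ell\in\mathbb R^{2n}$ with
$$\frac1{2n}\sum_{i,j}\mathbb E\big|\hat\ell_{i,j}-\ell(Z_{i,j},W)\big|\le\Delta$$
determines a guess of $J$ that is correct, on average, in at least $3n/4$ coordinates.

By the coordinate-wise Fano inequality, such a vector has $I(J;\hat\ell)\ge n(\log2-h_b(1/4))\ge n/8$, where $h_b$ is the binary entropy. Hence $R(\Delta)\ge n/8$ and $\mathsf B\ge\Delta/\sqrt8$. This rules out every compressor, including improper ones, even under mean absolute distortion.

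**Theorem 4.** For all $n\ge2$, $L,\beta>0$ and $H\in[0,\infty]$, there are a distribution and a loss in $\mathcal C(L,H)$ with the following properties. One-pass SGD, started at $0$ with step $\beta/L$, is uniformly $\beta$-stable. With probability at least $1/2$, its losses are $c\varepsilon^\star$-revealing. In particular, $\mathbb E\,\mathsf B\ge c\varepsilon^\star/6$.

At $\varepsilon=c\varepsilon^\star$ we have $\rho^2=O(n)$, so Theorem 1 is optimal up to its logarithmic factor. For $L=1$, $H=\infty$ and step $n^{-1/2}$, SGD generalizes at rate $n^{-1/2}$, yet the chained bound is $\Omega(n^{-1/4})$.

The exponent comes from a classical fact: non-convex Lipschitz functions on the discrete cube can fluctuate by $n^{1/4}$ [28]. We use $2n$ such functions to encode the membership vector, and we make their gradients vanish along the path of SGD.

### 4.2 A counter-example for the convex-Lipschitz-bounded class

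**Theorem 5.** For every $n\ge2$, there are a distribution, a convex $1$-Lipschitz loss on a unit ball, and a uniformly $2n^{-1/4}$-stable algorithm whose losses are $c$-revealing with probability at least $1/2$.

This algorithm generalizes, but every accurate compression of it has linear CMI. We make no claim about its excess risk. By Theorem 3, for fixed $L$ no such example exists once $\beta=o(n^{-1/4}\log^{-3/4}n)$.

The example also explains why the reduction in [8] was not tight. That reduction assumes only that each *loss value* changes by at most $\gamma$ when one example is replaced. Our example has $\gamma=1/(200\sqrt n)$ and $\mathbb E\,\mathsf B=\Omega(1)$. Conversely, $\mathsf B\le\gamma\sqrt n$ always holds, because by the Efron–Stein inequality an independent copy of $W$ has distortion at most $\gamma\sqrt n$. The three cases compare as follows.

| Assumption | Stability bound | Worst-case $\mathbb E\,\mathsf B$, up to logarithms |
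|---|---|---|
| Stable loss values | $\gamma$ | $\gamma\,n^{1/2}$ |
| Stable parameters, Lipschitz loss | $L\beta$ | $L\beta\,n^{1/4}$ |
| Stable parameters, $H\beta\sqrt n=O(L)$ | $L\beta$ | $L\beta$ |

## 5 Memorization

In the example of Theorem 4, the parameters reveal all of $J$ for most super-samples. We now consider an adversary who sees only noisy losses.

The adversary knows $(\tilde S,\omega)$ and chooses $\phi_1,\dots,\phi_m\in\mathcal C(L,H)$ in advance. These may be losses at arbitrary points, with repetitions. It receives $Y_k=\phi_k(W)+\sigma\xi_k$ for $k\in[m]$.

**Theorem 6.** Let $\mathcal A$ be $\beta$-stable on average and put $q=mnL^2\beta^2/\sigma^2$. Then
$$I(J;Y\mid\tilde S,\omega)\le\min\Big\{2\sqrt q\,\Big(1+\frac{\lambda_nH\beta\sqrt n}{L}\Big),\ \ 3\sqrt q+3(\lambda_nq)^{2/3}\Big\}.$$
The expected fraction of membership bits guessed correctly is at most $\frac12+\sqrt{I(J;Y\mid\tilde S,\omega)/(2n)}$.

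The proof is in Appendix F. The variance argument alone gives $q/8$.

Take $\beta=n^{-1/2}$ and $L=\sigma=1$. A constant advantage then requires $m=\tilde\Omega(n^2)$ queries when $H=O(1)$, and $m=\tilde\Omega(n^{3/2})$ in general. Both orders are attained in the example of Theorem 4. Querying each super-sample point $\lceil(c\varepsilon^\star)^{-2}\rceil$ times and averaging gives the accuracy required by Definition 3. This takes $O(n^2)$ queries for smooth losses and $O(n^{3/2})$ for $H=\infty$.

## 6 Implications and Concluding Remarks

**Description length.** Given shared randomness, a channel with mutual information $I$ can be simulated with $O(I+1)$ bits on average [29]. By Theorem 1, the losses of a uniformly stable model therefore have an approximate description of $\tilde O(\rho^2+1)$ bits, whatever the number of parameters. The codebook depends on $\mu$ or on $\tilde S$, so this is neither a sample-compression scheme nor a private release mechanism.

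**Concentration of measure.** In Theorem 1, every $\phi\in\mathcal C(L,H)$ satisfies $\mathbb E\,\mathrm{Var}(\phi(W)\mid\hat W)\le\varepsilon^2$. So the law of a Euclidean map with bounded differences is a low-information mixture on whose components each Lipschitz function is, on average, concentrated. This is a nonlinear counterpart of the decompositions in [22, 23].

**Concluding remarks.** Parameter stability implies lossy compressibility, and the exponents in this implication are now determined. A polylogarithmic gap remains between our upper and lower bounds. Our lower bounds concern information about the whole sample and do not constrain individual-sample bounds. Efficient compressors and adaptive queries are not treated here.

# Appendices

- Appendix A collects three standard tools.
- Appendix B contains the recursive linearization and proves Theorem 2.
- Appendix C proves Theorem 1.
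- Appendix D proves Proposition 1 and Theorem 3.
- Appendix E proves Theorems 4 and 5.
- Appendix F proves Theorem 6.

## A Preliminary lemmas

Let $X$ have independent coordinates and let $W=F(X)$ be bounded, as it is in Theorems 1 and 2. For $B\subseteq[n]$, put
$$W_B=\mathbb E[W\mid X_{B^c}],\qquad\mathcal E_B=\sum_{i\in B}\mathbb E\|W-W_{\{i\}}\|^2,\qquad\mathcal E=\mathcal E_{[n]}.$$
The Efron–Stein inequality, applied to each coordinate of $W$ given $X_{B^c}$, yields
$$\mathbb E\|W-W_B\|^2\le\mathcal E_B.\tag{1}$$
For a bounded vector-valued function $V$ of $X$, write
$$\iota_B(V,\sigma)=I(X_B;V+\sigma\xi\mid X_{B^c}),\qquad\mathcal I(\sigma)=\iota_{[n]}(\Phi(W),\sigma).$$
Both are non-increasing in $\sigma$.

**Lemma 1.**

**i)** If $B$ is the disjoint union of $U$ and $U'$, then $\iota_B(V,\sigma)\le\iota_U(V,\sigma)+\iota_{U'}(V,\sigma)$.

**ii)** $\iota_B(V+V',\sqrt{\sigma^2+\tau^2})\le\iota_B(V,\sigma)+\iota_B(V',\tau)$.

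**iii)** With $\Sigma=\mathrm{Cov}(V\mid X_{B^c})$,
$$\iota_B(V,\sigma)\le\frac{\mathbb E\operatorname{tr}\Sigma}{2\sigma^2},\qquad\int_0^\infty\iota_B(V,\sigma)\,d\sigma\le\frac\pi2\,\mathbb E\operatorname{tr}\Sigma^{1/2}.$$

**iv)** If $V=b+A(W-W_B)$, where $b$ and $A$ are functions of $X_{B^c}$, then
$$\int_0^\infty\iota_B(V,\sigma)\,d\sigma\le\frac\pi2\sqrt{\mathcal E_B\;\mathbb E\|A\|_F^2}.$$

*Proof.* i) Let $Y=V+\sigma\xi$. The chain rule gives $\iota_B=I(X_U;Y\mid X_{B^c})+\iota_{U'}$. The first term is at most $I(X_U;Y,X_{U'}\mid X_{B^c})$, which equals $\iota_U$ by independence.

ii) The left-hand channel is the sum of $V+\sigma\xi$ and $V'+\tau\xi'$. These outputs are independent given $X$, so their joint information is at most the sum of their informations.

iii) The Gaussian maximum-entropy bound gives $\iota_B\le\frac12\mathbb E\log\det(I+\Sigma/\sigma^2)$. Now use $\log(1+x)\le x$ and $\int_0^\infty\log(1+a^2/\sigma^2)\,d\sigma=\pi a$.

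iv) Let $Q=\mathrm{Cov}(W\mid X_{B^c})$. Then $\operatorname{tr}\Sigma^{1/2}$ is the nuclear norm of $AQ^{1/2}$, which is at most $\|A\|_F\sqrt{\operatorname{tr}Q}$. Apply iii), Cauchy–Schwarz and (1). ∎

**Lemma 2.** Let $Y=\Phi(W)+\sigma\xi$, and draw $\hat W$ from $P_{W|Y}$ independently of $X$ given $Y$. Then $\hat W$ has the law of $W$, and
$$I(X;\hat W)\le\mathcal I(\sigma),\qquad\mathbb E\|\Phi(W)-\Phi(\hat W)\|^2\le4\sigma^2\mathcal I(\sigma).$$
The distortion on the left of the last inequality is non-decreasing in $\sigma$.

*Proof.* The law of $\hat W$ is immediate, and the information bound is data processing. Let $M(t)$ be the minimum mean-square error for estimating $\Phi(W)$ at noise variance $1/t$. The distortion equals $2M(\sigma^{-2})$. The function $M$ is non-increasing, and the I-MMSE identity [30] states that $\mathcal I(\sigma)=\frac12\int_0^{\sigma^{-2}}M(t)\,dt$. Hence $M(\sigma^{-2})\le2\sigma^2\mathcal I(\sigma)$. ∎

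**Lemma 3 (Lasry–Lions regularization [31]).** Let $f\colon\mathbb R^D\to\mathbb R$ be bounded or Lipschitz, and let $0<H<\infty$. Define
$$g(y)=\inf_v\Big\{f(v)+\tfrac H4\|y-v\|^2\Big\},\qquad T_Hf(w)=\sup_y\Big\{g(y)-\tfrac H2\|w-y\|^2\Big\}.$$
Then $g\le T_Hf\le f$, and $T_Hf$ has an $H$-Lipschitz gradient. If $f$ is $L$-Lipschitz, then $T_Hf\in\mathcal C(L,H)$ and $0\le f-T_Hf\le L^2/H$.

*Proof.* Taking $y=w$ gives $g\le T_Hf$, and taking $v=w$ gives $T_Hf\le f$. The function $T_Hf+\frac H2\|\cdot\|^2$ is a supremum of affine functions, so it is convex. Also,
$$T_Hf(w)-\tfrac H2\|w\|^2=\sup_y\Big\{g(y)-\tfrac H4\|y\|^2-H\|w-y/2\|^2\Big\}.$$
Since $g-\frac H4\|\cdot\|^2$ is an infimum of affine functions, the expression in braces is jointly concave. Its supremum over $y$ is therefore concave. Together, these convexity and concavity properties are equivalent to having an $H$-Lipschitz gradient.

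Infima and suprema of translates preserve the Lipschitz constant. Finally, $g\ge f-\sup_{t\ge0}(Lt-Ht^2/4)=f-L^2/H$. ∎

## B Proof of Theorem 2

Let $\mathcal P_0=\{[n]\}$. Obtain $\mathcal P_{k+1}$ by splitting each block of $\mathcal P_k$ into two parts whose sizes differ by at most one. Empty blocks are allowed and contribute zero. Blocks of $\mathcal P_k$ have size at most $\lceil n2^{-k}\rceil$.

For an $(L,H)$-regular map $\Phi$, define the Taylor remainder
$$\Gamma_B=\Phi(W)-\Phi(W_B)-\nabla\Phi(W_B)(W-W_B).$$
It satisfies
$$\|\Gamma_B\|\le\tfrac H2\|W-W_B\|^2.\tag{2}$$

**Lemma 4 (Recursive linearization).** For every integer $K\ge1$, there is a non-increasing function $u\ge0$ such that, for all $\sigma>0$,
$$\mathcal I(\sigma)\le u(\sigma)+\sum_{B\in\mathcal P_K}\iota_B\big(\Gamma_B,\sigma/\sqrt3\big),$$
and
$$\int_0^\infty u(\sigma)\,d\sigma\le3\big(L\sqrt{\mathcal E}+K^{3/2}H\mathcal E\big).$$

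*Proof.* **The linear terms.** Put $\Lambda_{[n]}=\Phi(W)-\Gamma_{[n]}$. Lemma 1 iv) gives
$$\int_0^\infty\iota_{[n]}(\Lambda_{[n]},\sigma)\,d\sigma\le\tfrac\pi2L\sqrt{\mathcal E}.\tag{3}$$
Let $B$ have children $U$ and $U'$, and put $\Lambda_U=\Gamma_B-\Gamma_U$. Expanding gives $\Lambda_U=b_U+A_U(W-W_U)$, where
$$b_U=\Phi(W_U)-\Phi(W_B)-\nabla\Phi(W_B)(W_U-W_B),\qquad A_U=\nabla\Phi(W_U)-\nabla\Phi(W_B).$$
Both are functions of $X_{U^c}$, since $B^c\subseteq U^c$. By independence, $W_U-W_B=\mathbb E[W-W_{U'}\mid X_{U^c}]$. Jensen's inequality and (1) then give $\mathbb E\|A_U\|_F^2\le H^2\mathcal E_{U'}$. By Lemma 1 iv),
$$\int_0^\infty\iota_U(\Lambda_U,\sigma)\,d\sigma\le\tfrac\pi2H\sqrt{\mathcal E_U\mathcal E_{U'}}\le\tfrac\pi4H\mathcal E_B .$$
Summing over a level $k\ge1$, we obtain
$$\sum_{U\in\mathcal P_k}\int_0^\infty\iota_U(\Lambda_U,\sigma)\,d\sigma\le\tfrac\pi2H\mathcal E.\tag{4}$$

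**The recursion.** Put $\tau^2=\sigma^2/(3K)$ and $\sigma_k^2=\sigma^2/3+(K-k)\tau^2$, and let
$$N_k=\sum_{B\in\mathcal P_k}\iota_B(\Gamma_B,\sigma_k).$$
Since $\sigma_0^2=2\sigma^2/3$, Lemma 1 ii) gives $\mathcal I(\sigma)\le\iota_{[n]}(\Lambda_{[n]},\sigma/\sqrt3)+N_0$. For $B\in\mathcal P_k$ with $k<K$, parts i) and ii) give
$$\iota_B(\Gamma_B,\sigma_k)\le\sum_{U\text{ child of }B}\iota_U(\Gamma_B,\sigma_k)\le\sum_{U\text{ child of }B}\big[\iota_U(\Lambda_U,\tau)+\iota_U(\Gamma_U,\sigma_{k+1})\big].$$
Thus $N_k\le N_{k+1}+\sum_{U\in\mathcal P_{k+1}}\iota_U(\Lambda_U,\tau)$. Iterating proves the first claim with
$$u(\sigma)=\iota_{[n]}\big(\Lambda_{[n]},\sigma/\sqrt3\big)+\sum_{k=1}^K\sum_{U\in\mathcal P_k}\iota_U\big(\Lambda_U,\sigma/\sqrt{3K}\big).$$
The second claim follows from (3), (4) and $\sqrt3\,\pi/2<3$. ∎

*Proof of Theorem 2.* For uniform bits, $\mathcal E=s^2/4$. Take $K=\lceil\log_2n\rceil$, so that the nonempty blocks of $\mathcal P_K$ are singletons.

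Fix all bits except $J_i$. The vector $\Gamma_{\{i\}}$ then takes at most two values, and $\|W-W_{\{i\}}\|$ is the same for both. Its conditional covariance $\Sigma$ has rank at most one, so (2) gives $\operatorname{tr}\Sigma^{1/2}\le\frac H2\|W-W_{\{i\}}\|^2$. Lemma 1 iii) and Lemma 4 yield
$$\int_0^\infty\mathcal I(\sigma)\,d\sigma\le3L\sqrt{\mathcal E}+\Big(3\lambda_n+\frac{\sqrt3\,\pi}4\Big)H\mathcal E\le2\big(Ls+\lambda_nHs^2\big).\qquad∎$$

## C Proof of Theorem 1

Here let $s=\beta\sqrt n$, so that $\mathcal E\le s^2$. If the $X_i$ are bits and $\rho>\sqrt n/40$, take $\hat W=W$. Its information is at most $n\log2\le1600\rho^2$. We may therefore assume $\rho\le\sqrt n/40$.

**One regular map.** Suppose that $H<\infty$ and that $r\triangleq(Ls+Hs^2)/\varepsilon\le\sqrt n/10$.

Revealing the coordinates in $B$ one at a time writes $W-W_B$ as a martingale with $|B|$ increments, each of norm at most $\beta$. The Hilbert-space Azuma inequality [32, Theorem 3.5] gives
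$$\mathbb P(\|W-W_B\|\ge t)\le2e^{-t^2/(2|B|\beta^2)},$$
and hence $\mathbb E\|W-W_B\|^4\le16|B|^2\beta^4$. By (2) and Lemma 1 iii),
$$\sum_{B\in\mathcal P_K}\iota_B\big(\Gamma_B,\sigma/\sqrt3\big)\le\frac{6H^2\beta^4}{\sigma^2}\sum_{B\in\mathcal P_K}|B|^2\le\frac{6H^2s^4}{\sigma^2}\Big(2^{-K}+\frac1n\Big).$$
Since $u$ is non-increasing, $\sigma u(\sigma)\le\int_0^\infty u$. Lemma 4 now gives
$$4\sigma^2\mathcal I(\sigma)\le12\,\sigma K^{3/2}r\varepsilon+24\,r^2\varepsilon^2\Big(2^{-K}+\frac1n\Big).$$
Choose $K=\lceil\log_2(2+100r^2)\rceil$ and $\sigma=\varepsilon/(24K^{3/2}r)$. Each term on the right is at most $\varepsilon^2/2$. By Lemma 2, there is a coupling of two copies of $W$ with
$$\mathbb E\|\Phi(W)-\Phi(\hat W)\|^2\le\varepsilon^2,\qquad I(W;\hat W)\le\frac{\varepsilon^2}{4\sigma^2}=144K^3r^2.\tag{5}$$

**All smooth functions at once.** Let $\Pi$ be the set of couplings $\pi$ of $P_W$ with itself such that $D_{KL}(\pi\,\|\,P_W\otimes P_W)\le144K^3r^2$. This set is convex. It is weakly compact, because $P_W$ has compact support and relative entropy is lower semicontinuous. For each $\phi\in\mathcal C(L,H)$, the functional
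$$d_\phi(\pi)=\int\big(\phi(w)-\phi(w')\big)^2\,d\pi(w,w')$$
is linear and continuous.

Take finitely many functions $\phi_k\in\mathcal C(L,H)$ and a probability vector $p$. Applying (5) to $\Phi=(\sqrt{p_k}\,\phi_k)_k$ gives $\min_{\pi\in\Pi}\sum_kp_kd_{\phi_k}(\pi)\le\varepsilon^2$. By the minimax theorem, some $\pi\in\Pi$ has $d_{\phi_k}(\pi)\le\varepsilon^2$ for every $k$.

The closed sets $\{\pi\in\Pi:d_\phi(\pi)\le\varepsilon^2\}$ thus have the finite intersection property, so they have a common point. Generate $\hat W$ from $W$ using this coupling. Then $I(X;\hat W)=I(W;\hat W)$. If $H\le L^2/\varepsilon$, we have $r=\rho$ and the theorem follows.

**The remaining case.** Suppose $H>L^2/\varepsilon$. Apply the preceding steps with smoothness $H'=2L^2/\varepsilon$ and accuracy $\varepsilon/2$. Their parameter satisfies $r\le4\rho\le\sqrt n/10$. By Lemma 3, every $L$-Lipschitz function is the sum of a member of $\mathcal C(L,H')$ and a function with values in $[0,\varepsilon/2]$. The triangle inequality in $L_2$ completes the proof. ∎

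## D Proofs of Proposition 1 and Theorem 3

Fix $(\tilde S,\omega)$ and let $\Phi(w)=(2n)^{-1/2}\big(\ell(Z_{i,j},w)\big)_{i,j}$. The distortion constraint in Definition 2 is $\mathbb E\|\Phi(W)-\Phi(\hat W)\|^2\le\varepsilon^2$.

### D.1 Proof of Proposition 1

Let $\zeta_i=(-1)^{J_i}$ and $v(w)=\big(\ell(Z_{i,1},w)-\ell(Z_{i,0},w)\big)_i$. The generalization error is the average over $(\tilde S,\omega)$ of $\frac1n\mathbb E\langle\zeta,v(W)\rangle$. Also, $\|v(w)-v(w')\|\le2\sqrt n\,\|\Phi(w)-\Phi(w')\|$. For any random variable $V$, Pinsker's inequality and the independence of the bits give
$$\mathbb E\big\|\mathbb E[\zeta\mid V]\big\|^2\le2\sum_iI(J_i;V)\le2I(J;V).\tag{6}$$

Choose models $\hat W_k$ for $k_0\le k\le k_1$, independent given $J$, with distortion at most $2^k$ and information arbitrarily close to $R(2^k)$. For large $k_1$, take $\hat W_{k_1}$ constant. Apply (6) with $V=(\hat W_k,\hat W_{k+1})$, followed by Cauchy–Schwarz. Up to an arbitrarily small error,
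$$\big|\mathbb E\langle\zeta,v(\hat W_k)-v(\hat W_{k+1})\rangle\big|\le\sqrt{4R(2^k)}\cdot2\sqrt n\cdot3\cdot2^k.$$
Sum over $k$ and let $k_0\to-\infty$. Since $\sum_k2^k\sqrt{R(2^k)}\le2\int_0^\infty\sqrt{R(\varepsilon)}\,d\varepsilon$, we get $\frac1n|\mathbb E\langle\zeta,v(W)\rangle|\le24\,\mathsf B$. ∎

### D.2 Proof of Theorem 3

Let $s$ be as in Theorem 2. Averaging over $(\tilde S,\omega)$ gives $\mathbb Es^2\le n\beta^2$.

**Smooth losses.** Suppose $H<\infty$. Let $e_k$ be the root-mean-square distortion in Lemma 2 at $\sigma=2^k$, for $k\in\mathbb Z$. Then
$$R(e_k)\le\mathcal I(2^k),\qquad e_k\le2^{k+1}\sqrt{\mathcal I(2^k)}.$$
The sequence $e_k$ is non-decreasing and tends to $0$ as $k\to-\infty$. Since $\mathcal I(\sigma)\to0$ as $\sigma\to\infty$, the function $R$ vanishes above $\sup_ke_k$. Therefore
$$\int_0^\infty\sqrt{R(\varepsilon)}\,d\varepsilon\le\sum_ke_{k+1}\sqrt{\mathcal I(2^k)}\le4\sum_k2^k\,\mathcal I(2^k)\le8\int_0^\infty\mathcal I(\sigma)\,d\sigma.$$
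Theorem 2 and Jensen's inequality give $\mathbb E\,\mathsf B\le16\big(L\beta+\lambda_nH\beta^2\sqrt n\big)$.

**Lipschitz losses.** Regularize each loss by $T_{H'}$, and let $R'$ be the resulting lossy CMI. By Lemma 3, $R(\varepsilon+L^2/H')\le R'(\varepsilon)$. Also $R\le n\log2$ everywhere. The smooth case yields
$$\mathbb E\,\mathsf B\le\frac{L^2}{H'}+16L\beta+16\lambda_nH'\beta^2\sqrt n.$$
Minimizing over $H'$ gives $16L\beta+8\sqrt{\lambda_n}\,L\beta n^{1/4}$. ∎

## E Proofs of Theorems 4 and 5

### E.1 A common construction

Let $N=8n^2$. An example is a pair $Z=(u,h)$, where $u$ is uniform on $[N]$ and $h$ is independent and uniform on $[-1,1]^N$. With probability at least $3/4$, the $2n$ indices $u$ in the super-sample are distinct.

Let $\mathcal G=\{0,\dots,n\}^N$ and $v(S)=\sum_i\mathbf e_{u_i}\in\mathcal G$, where the $\mathbf e_u$ are the standard basis vectors. Let $p_h(v)$ be $\langle h,v\rangle/\sqrt n$ clipped to $[-100,100]$. Integer vectors satisfy $\|x\|_1\le\|x\|^2$, so for $v,v'\in\mathcal G$,
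$$|p_h(v)-p_h(v')|\le\min\big\{200,\ \|v-v'\|^2/\sqrt n\big\}.\tag{7}$$

Call two membership vectors *far* if they differ in at least $n/8$ coordinates. We measure the distance between loss vectors by their mean absolute difference over the $2n$ points.

**Lemma 5.** If all far pairs have loss vectors at distance at least $16\Delta>0$, then the losses are $\Delta$-revealing.

*Proof.* Guess the membership vector whose loss vector is nearest to $\hat\ell$. By Markov's inequality, with probability at least $7/8$ the distance from $\hat\ell$ to the true loss vector is less than $8\Delta$. In that event the guess is not far from $J$. The expected fraction of errors is thus at most $1/8+1/8$. ∎

**Lemma 6.** Suppose that $\ell\big((u,h),\mathcal A(S)\big)=a\,p_h(v(S))+b(u,v(S))$ for some $a>0$ and some function $b$. Then, with probability at least $1/2$, the losses are $(a/32000)$-revealing.

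*Proof.* Condition on the indices $u$ in the super-sample, and assume that they are distinct. Fix a far pair, with count vectors $v$ and $v'$.

For one super-sample point $(u,h)$, put $G=\langle h,v\rangle/\sqrt n$ and $G'=\langle h,v'\rangle/\sqrt n$. Each has mean zero and variance $1/3$. By Chebyshev's inequality, the probability that either is clipped is at most $1/15000$.

The difference $G-G'$ is a sum of at least $n/4$ independent uniform variables. It is log-concave and has variance at least $1/12$. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation [33, Lemma 5.5], here by $\sqrt{12}$. The terms $b$ do not depend on $h$. So the two losses at this point differ by at most $a/1000$ with probability at most
$$\frac1{15000}+\frac{2\sqrt{12}}{1000}<\frac1{128}.$$

The $2n$ vectors $h$ are independent. This event therefore occurs at $n$ or more points with probability at most $\binom{2n}n128^{-n}\le32^{-n}$. A union bound over at most $4^n$ pairs shows that, with conditional probability at least $1-8^{-n}$, every far pair has distance at least $a/2000$. Since $\frac34(1-8^{-n})\ge\frac12$, Lemma 5 completes the proof. ∎

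### E.2 Proof of Theorem 4

Put $D=N$ and $\theta=\beta/2$. We use the loss
$$\ell\big((u,h),w\big)=-\tfrac L2w_u+\phi_h(w),$$
where $\phi_h\in\mathcal C(L/2,H)$ will have zero gradient on $\theta\mathcal G$. Starting from $0$, each SGD step of size $\beta/L$ then adds exactly $\theta\mathbf e_u$. The output is $W=\theta v(S)$, which is uniformly $\beta$-stable.

**Case $\varepsilon^\star\le2L\beta$.** Take $\phi_h=0$. When the indices are distinct, a far pair changes at least $n/4$ of the $2n$ losses by $L\beta/4$. Their distance is at least $L\beta/32\ge\varepsilon^\star/64$, and Lemma 5 applies.

**Case $\varepsilon^\star>2L\beta$.** Put
$$H_0=\min\Big\{H,\ \frac L{16\,\theta n^{1/4}}\Big\},\qquad a=\frac{H_0\theta^2\sqrt n}8=\min\Big\{\frac{H\beta^2\sqrt n}{32},\ \frac{L\beta n^{1/4}}{256}\Big\}\ge\frac{\varepsilon^\star}{512}.$$
Define $f_h(\theta v)=a\,p_h(v)$ for $v\in\mathcal G$, and $f_h=100a$ elsewhere. Let $\phi_h=T_{H_0}f_h$.

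Fix $x\in\theta\mathcal G$. Every $y\in\mathbb R^D$ satisfies
$$f_h(y)\ge f_h(x)-\tfrac{H_0}8\|x-y\|^2.$$
On the grid this is (7), and off the grid it holds because $f_h(y)=100a\ge f_h(x)$. Using $\|x-y\|^2\le2\|x-w\|^2+2\|w-y\|^2$ and Lemma 3, we obtain
$$\phi_h(w)\ge\inf_y\Big\{f_h(y)+\tfrac{H_0}4\|w-y\|^2\Big\}\ge f_h(x)-\tfrac{H_0}4\|w-x\|^2.$$
Since also $\phi_h(x)\le f_h(x)$, equality holds at $w=x$. Hence $\phi_h(x)=f_h(x)$ and $\nabla\phi_h(x)=0$.

Finally, $|\phi_h|\le100a$ and $\phi_h$ has an $H_0$-Lipschitz gradient. Therefore
$$\|\nabla\phi_h\|^2\le2H_0(\sup\phi_h-\inf\phi_h)\le400H_0a=50H_0^2\theta^2\sqrt n\le L^2/4 .$$
So $\phi_h$ has the required properties, and Lemma 6 proves the theorem. ∎

### E.3 Proof of Theorem 5

The Gaussian kernel is positive definite, so there are unit vectors $\Psi(v)$, for $v\in\mathcal G$, with
$$\langle\Psi(v),\Psi(v')\rangle=e^{-t},\qquad t=\|v-v'\|^2/\sqrt n .$$
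Let $\mathcal A(S)=\Psi(v(S))$. Neighboring samples have $t\le2/\sqrt n$. Their outputs are thus at distance at most $\sqrt{2t}\le2n^{-1/4}$.

On the unit ball, define the convex $1$-Lipschitz loss
$$\ell\big((u,h),w\big)=\max_{v\in\mathcal G}\Big\{\frac{p_h(v)}{400}+\langle\Psi(v),w\rangle-1\Big\}.$$
By (7),
$$\frac{|p_h(v)-p_h(v')|}{400}\le\tfrac12\min\{1,t\}\le1-e^{-t}.$$
At $w=\Psi(v')$, the maximum is therefore attained at $v=v'$, and it equals $p_h(v')/400$. Apply Lemma 6 with $a=1/400$.

By (7) again, replacing one example changes each loss by at most $1/(200\sqrt n)$, as stated in Section 4.2. ∎

## F Proof of Theorem 6

Fix $(\tilde S,\omega)$, and let $\Phi=m^{-1/2}(\phi_k)_k$ and $t=m/\sigma^2$. Observing $Y$ is equivalent to observing $\Phi(W)+t^{-1/2}\xi$.

If $H<\infty$, Theorem 2 and monotonicity bound the information by $2\sqrt t\,(Ls+\lambda_nHs^2)$. Averaging with $\mathbb Es^2\le n\beta^2$ gives the first bound.

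For the second bound, write $\phi_k=T_{H'}\phi_k+(\phi_k-T_{H'}\phi_k)$ and split the noise variance equally between the two parts, using Lemma 1 ii). Theorem 2 applies to the smooth part. By Lemma 3, the normalized residual vector has total variance at most $L^4/(4H'^2)$, so Lemma 1 iii) applies to it. We obtain
$$I(J;Y\mid\tilde S,\omega)\le2\sqrt{2q}+AH'+\frac{A'}{H'^2},\qquad A=2\sqrt{2t}\,\lambda_nn\beta^2,\quad A'=\frac{tL^4}4.$$
With $H'=(A'/A)^{1/3}$, the last two terms sum to $2^{4/3}(\lambda_nq)^{2/3}\le3(\lambda_nq)^{2/3}$.

The best guess of $J_i$ succeeds with probability $\frac12+\frac12\mathbb E\big|\mathbb E[\zeta_i\mid Y,\tilde S,\omega]\big|$. Averaging over $i$ and applying Cauchy–Schwarz and (6) proves the last claim. ∎
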